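\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{Id}}

\begin{document}
\title{Universal Approximation for Symplectic Generative Networks:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem stated by Aich and Aich for Symplectic Generative Networks (SGNs). It says that their leapfrog updates, driven by one neural Hamiltonian, uniformly approximate any volume-preserving $C^1$ diffeomorphism of a compact set that is isotopic to the identity. The proof changes one coordinate at a time and then stores the successive changes in disjoint regions of phase space. It uses no differential equations and no symplectic topology, and the target need not preserve volume. The original statement also calls the approximating map symplectic. That description is incorrect for these updates, and the theorem is false if it is imposed as a requirement. Two supplements show that the SGN step-size condition can be met, and that Hamiltonian targets do have exactly symplectic approximants.
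\end{abstract}

\section{Introduction}

A generative model that repeats a single layer saves parameters, but it may lose expressive power. The Symplectic Generative Network (SGN) of Aich and Aich \cite{AA} is an extreme case, since every update of the latent state is read off from the gradient of one scalar network $H_\psi$. Which maps can such a model approximate?

The main approximation result of \cite{AA}, Theorem~6.1 there, answers as follows. Given a compact set $\Omega\subset\R^{2d}$, a volume-preserving $C^1$ diffeomorphism $\Phi:\Omega\to\R^{2d}$ isotopic to the identity, and $\epsilon>0$, some neural Hamiltonian with Lipschitz gradient has a leapfrog map $\Phi_T$ within $\epsilon$ of $\Phi$ on $\Omega$. Here $\Phi_T$ is defined by the explicit updates \eqref{eq:lf} below.

In this paper we prove that statement, for those updates, in every dimension. One word in it has to be corrected. The source calls $\Phi_T$ a symplectic flow, on the ground that \eqref{eq:lf} is symplectic for every Hamiltonian. This is not so, and our approximants are in general neither symplectic nor volume preserving. No proof can avoid this.

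\begin{enumerate}
\item \textbf{The Proof (Sec.~\ref{sec:ua}):} Theorem~\ref{thm:main} gives the approximation in four short steps. Apart from calculus, it uses only the Stone--Weierstrass theorem and the density of scalar networks in $C^1$.
\item \textbf{The Correction (Sec.~\ref{sec:theory}):} If $\Phi_T$ is required to be symplectic, the statement is false (Proposition~\ref{prop:no}).
\item \textbf{Two Supplements (Secs.~\ref{sec:stab} and~\ref{sec:sep}):} The approximant can be made invertible and can satisfy the step-size condition of \cite{AA} (Theorem~\ref{thm:stab}). For Hamiltonian targets it can be made exactly symplectic (Theorem~\ref{thm:sep}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the definitions. The main proof depends only on Section~\ref{sec:model} and can be read directly after it. Section~\ref{sec:end} lists what remains open.

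\section{Related Work}\label{sec:related}

\subsection{Leapfrog Maps vs.\ Hamiltonian Flows}

\textbf{The Original Argument:} The proof in \cite{AA} invokes Moser's theorem, passes to a time-dependent Hamiltonian flow, replaces the Hamiltonian by a network, and bounds the integration error. It assumes that Hamiltonian diffeomorphisms are uniformly dense among volume-preserving ones. For $d\ge2$ this contradicts Gromov's theorem \cite{Gromov}, a well-known obstruction recalled recently in \cite{deGosson}. The argument also replaces a time-dependent Hamiltonian by an autonomous one without justification. We know of no valid earlier proof of the theorem.

\textbf{Symplectic Networks:} Turaev \cite{Turaev} and Berger and Turaev \cite{BT} approximate symplectic maps by products of H\'enon-like maps or shears. Neural versions appear in \cite{Jin,Tapley,Feng}. These results concern symplectic targets and allow a new potential in every layer. Other targets have been reached by adding coordinates \cite{Zakwan}, or by measure-preserving networks with the error measured in $L^p$ \cite{Zhu}.

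\textbf{Our Approach:} We never compare $\Phi_T$ with a continuous flow. Moser's theorem, the density claim and the error analysis of the integrator all drop out.

\subsection{Sources of the Ideas}

\textbf{One Coordinate at a Time:} The closest valid argument we know is that of Teshima et al.\ \cite{Teshima} for coupling flows; see also \cite{Lyu}. They extend a $C^2$ target to the whole space, use the simplicity of a diffeomorphism group to reach maps near the identity, and factor these into single-coordinate maps.

\textbf{Anisotropic Scaling:} Carlier, Galichon and Santambrogio \cite{CGS} obtain triangular transport maps as limits of rescaled gradient maps. Identity \eqref{eq:key} below is an elementary instance of this effect.

\textbf{Position as a Clock:} Realizing a prescribed map as a return map, by acting on a region at successive places along its orbit, is a classical device in dynamics \cite{RT,Turaev,BGH}.

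\textbf{Our Approach:} We combine simple forms of these three ideas. Our intermediate maps need only be injective on $\Omega$, so nothing is extended or inverted, and no structure theory of diffeomorphism groups enters.

\section{Symplectic Generative Networks (SGNs)}\label{sec:model}

\subsection{Phase Space and Time Discretization}

Write $z=(q,p)\in\R^{2d}$, with coordinates $q_1,\dots,q_d,p_1,\dots,p_d$. Norms are Euclidean norms or operator norms, and smooth means $C^\infty$. Given a Hamiltonian $H$ and a step size $\Delta t>0$, one leapfrog step of \cite[Section~3.2]{AA} sends $(q,p)$ to $(q',p'')$, where
\begin{equation}\label{eq:lf}
p'=p-\tfrac{\Delta t}{2}\nabla_qH(q,p),\qquad
q'=q+\Delta t\,\nabla_pH(q,p'),\qquad
p''=p'-\tfrac{\Delta t}{2}\nabla_qH(q',p').
\end{equation}
The map $\Phi_T$ consists of $N=T/\Delta t$ such steps, hence of $3N$ updates. Each update evaluates the gradient at the current state.

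\begin{definition}[Kicks, Drifts and Words]
For a smooth function $A:\R^{2d}\to\R$, the \emph{kick} and the \emph{drift} with potential $A$ are, respectively,
\[
(q,p)\mapsto\bigl(q,\;p+\nabla_qA(q,p)\bigr),\qquad
(q,p)\mapsto\bigl(q+\nabla_pA(q,p),\;p\bigr).
\]
A \emph{word} is a finite composition of kicks and drifts, each with its own potential.
\end{definition}

\subsection{Regularity Assumptions}

\begin{enumerate}
\item \textbf{Targets:} Let $\Omega$ be compact. We call $\Phi:\Omega\to\R^{2d}$ a \emph{$C^1$ diffeomorphism isotopic to the identity} if there are $C^1$ maps $X_t$, $0\le t\le1$, from an open neighborhood of $\Omega$ to $\R^{2d}$ such that:
\begin{itemize}
\item $X_t(z)$ and $DX_t(z)$ are continuous in $(t,z)$;
\item on $\Omega$, each $X_t$ is injective and has invertible derivative;
\item on $\Omega$, $X_0=\id$ and $X_1=\Phi$.
\end{itemize}
Nothing is assumed about the shape of $\Omega$. Every orientation-preserving $C^1$ diffeomorphism of $\R^{2d}$ qualifies, because $(\Phi(tz)-\Phi(0))/t$ joins $D\Phi(0)$ to $\Phi-\Phi(0)$ and $GL^+(2d,\R)$ is path connected.

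\item \textbf{Networks:} Fix a non-polynomial activation $\sigma\in C^2(\R)$ with $\sigma''$ bounded, such as $\tanh$, softplus or $\cos$. A \emph{shallow network} is a finite sum $\sum_i a_i\sigma(w_i\cdot z+b_i)$. Its Hessian is bounded, so its gradient is globally Lipschitz. We use the following standard theorem \cite[Theorem~4.1]{Pinkus}:
\begin{quote}
(D) Every $C^2$ function on a Euclidean space is a limit of shallow networks, uniformly on compact sets together with its first and second derivatives.
\end{quote}
We apply (D) only to smooth functions. For $\sigma=\cos$, that case is just the convergence of the Fourier series of a smooth periodic function.
\end{enumerate}

\section{Symplecticity and Volume Preservation}\label{sec:theory}

If $H=K(p)+V(q)$ is separable and $C^2$, each update in \eqref{eq:lf} is a symplectic diffeomorphism. For general $H$, the symplectic St\"ormer--Verlet method is implicit \cite{HLW} and differs from \eqref{eq:lf}. For example, take $d=1$, $H=qp$ and $\Delta t=h$. One step of \eqref{eq:lf} is then
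\[
(q,p)\mapsto\bigl((1+h)q,\;(1-h/2)^2p\bigr),
\]
with determinant $1-\frac34h^2+\frac14h^3$, which differs from $1$ for $0<h<3$. The approximation theorem depends on this freedom.

\begin{proposition}[Symplectic Approximants Do Not Suffice]\label{prop:no}
In each case below, $\Phi$ is volume preserving and is isotopic to the identity through volume-preserving maps.
\begin{enumerate}
\item Let $d\ge2$, let $\Omega$ be the closed unit ball, and let $\Phi$ multiply $(q_1,p_1)$ by $\frac12$ and $(q_2,p_2)$ by $2$. Then $\sup_\Omega\|\Psi-\Phi\|\ge\frac12$ for every smooth symplectic diffeomorphism $\Psi$ of $\R^{2d}$.
\item Let $n=2d\ge2$, $\Omega=\{1\le\|z\|\le2\}$ and $\Phi(z)=(\|z\|^n+2^n-1)^{1/n}z/\|z\|$. Then $\sup_\Omega\|\Psi-\Phi\|\ge1$ for every $C^1$ map $\Psi:\R^n\to\R^n$ with $|\det D\Psi|\equiv1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the isotopies, use the factors $2^{-t}$ and $2^t$ in (1), and replace $2^n-1$ by $t(2^n-1)$ in (2). Put $\epsilon=\sup_\Omega\|\Psi-\Phi\|$.

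\textbf{(1)} Gromov's nonsqueezing theorem \cite{Gromov} says that the open unit ball has no symplectic embedding in a cylinder $\{q_1^2+p_1^2<r^2\}$ with $r<1$. If $\epsilon<\frac12$, then $\Psi$ is such an embedding for any $r\in(\frac12+\epsilon,1)$.

\textbf{(2)} Suppose $\epsilon<1$, and let $B$ be the closed unit ball. On $\partial B$ we have $\Phi(z)=2z$, so the straight homotopy from $\Psi|_{\partial B}$ to $z\mapsto2z$ misses every $y$ with $\|y\|<2-\epsilon$. By homotopy invariance of the degree, all these points lie in $\Psi(B)$. This contradicts $\operatorname{vol}\Psi(B)\le\int_B|\det D\Psi|=\operatorname{vol}B$.
\end{proof}

\section{Universal Approximation}\label{sec:ua}

\begin{theorem}[Universal Approximation by Leapfrog Maps]\label{thm:main}
Let $\Omega\subset\R^{2d}$ be compact, let $\Phi:\Omega\to\R^{2d}$ be a $C^1$ diffeomorphism isotopic to the identity, and let $\epsilon>0$. For every sufficiently large $N$ and every $\Delta t>0$, there is a shallow network $H_\psi$, with globally Lipschitz gradient, whose leapfrog map \eqref{eq:lf} at time $T=N\Delta t$ satisfies
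\[
\sup_{z\in\Omega}\|\Phi_T(z)-\Phi(z)\|<\epsilon.
\]
\end{theorem}

\begin{proof}
Let $\cW$ be the uniform closure in $C(\Omega,\R^{2d})$ of the restrictions of words. It contains $\id$, and $g\circ Y\in\cW$ whenever $g$ is a word and $Y\in\cW$. Steps 1 and 2 show that $\Phi\in\cW$. Steps 3 and 4 turn a word into a leapfrog map.

\medskip
\textbf{Step 1: Reaching $\Phi$ One Coordinate at a Time.}\\
There is $c>0$ with $\|X_t(z)-X_t(w)\|\ge c\|z-w\|$ for all $t$ and all $z,w\in\Omega$. Otherwise the ratio tends to zero along a sequence converging to some $(t,z,w)$. This contradicts the injectivity of $X_t$ if $z\ne w$, and the invertibility of $DX_t(z)$ if $z=w$.

By uniform continuity, $X_s-X_t$ is $C^1$-small on a fixed neighborhood of $\Omega$ when $|s-t|$ is small. It then has a small Lipschitz constant on $\Omega$: use the derivative for nearby pairs of points, and the values for the other pairs. Partition $[0,1]$ so that this constant is at most $c/2$ for consecutive times $t,s$. Now replace the coordinates of $X_t$ by those of $X_s$, one at a time. Every map $Y$ obtained on the way satisfies $\|Y(z)-Y(w)\|\ge\frac c2\|z-w\|$ on $\Omega$.

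Thus $\id$ is joined to $\Phi$ by a finite chain of continuous injective maps on $\Omega$, in which neighbors differ in only one coordinate.

\medskip
\textbf{Step 2: Changing One Coordinate.}\\
Let $Y\in\cW$ be injective, let $f\in C(\Omega)$, and let $e$ be a coordinate vector. We claim that $Y+fe\in\cW$. The set of words is invariant under permuting indices and under exchanging $q$ with $p$, so assume that $e$ is the $p_1$ direction. By Stone--Weierstrass, polynomials in the coordinates of $Y$ are dense in $C(\Omega)$. We may therefore assume that $f=(\partial_{q_1}U)\circ Y$ for a polynomial $U$.

For $\delta>0$, let $S_\delta$ multiply $q_1$ by $\delta$. This is the drift with potential $(\delta-1)q_1p_1$. Let $\kappa_\delta$ be the kick with potential $\delta\,U\circ S_{1/\delta}$. By the chain rule,
\begin{equation}\label{eq:key}
S_{1/\delta}\circ\kappa_\delta\circ S_\delta\,(q,p)
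=\Bigl(q,\;p+\bigl(\partial_{q_1}U,\;\delta\,\partial_{q_2}U,\;\dots,\;\delta\,\partial_{q_d}U\bigr)(q,p)\Bigr).
\end{equation}
Composing with $Y$ and letting $\delta\to0$ proves the claim. Applied along the chain of Step 1, the claim gives $\Phi\in\cW$.

\medskip
\textbf{Step 3: Storing a Word in One Hamiltonian.}\\
Choose a word $g$ with $\sup_\Omega\|g-\Phi\|<\epsilon$. The identity is both a kick and a drift. So for any large $N\ge2$ we can write $g=g_{3N}\circ\dots\circ g_1$, where the types repeat the pattern kick, drift, kick of \eqref{eq:lf}. Put $\Omega_0=\Omega$ and $\Omega_j=g_j(\Omega_{j-1})$.

Draw a closed staircase in the $(q_1,p_1)$-plane. Start at $c_0=0$. For $1\le j\le3N-2$, obtain $c_j$ from $c_{j-1}$ by adding $(0,1)$ if $g_j$ is a kick and $(1,0)$ if it is a drift. This reaches $(N-1,2N-1)$. Finish with $c_{3N-1}=(0,2N-1)$ and $c_{3N}=0$. The points $c_0,\dots,c_{3N-1}$ are distinct, so for large $R$ the compact sets
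\[
E_j=\Omega_{j-1}+Rc_{j-1},\qquad 1\le j\le3N,
\]
are pairwise disjoint. Define
\[
\tilde g_j(z)=g_j(z-Rc_{j-1})+Rc_j .
\]
Then $\tilde g_{3N}\circ\dots\circ\tilde g_1=g$, and a point starting in $\Omega$ lies in $E_j$ when $\tilde g_j$ is applied to it. Moreover, $\tilde g_j$ has the same type as $g_j$. Its potential $\tilde A_j$ is a translate of that of $g_j$, plus a multiple of $q_1$ for a kick or of $p_1$ for a drift.

Using cutoffs with disjoint supports, choose a smooth $H$ such that, near each $E_j$,
\[
H=-\frac{2}{\Delta t}\tilde A_j\quad\text{if $g_j$ is a kick},\qquad
H=\frac{1}{\Delta t}\tilde A_j\quad\text{if $g_j$ is a drift}.
\]
The $j$th leapfrog update for $H$ agrees with $\tilde g_j$ on $E_j$. Hence the leapfrog map of $H$ equals $g$ on $\Omega$.

\medskip
\textbf{Step 4: Passing to a Network.}\\
By (D), there are shallow networks whose gradients converge to $\nabla H$ locally uniformly. Each of the $3N$ updates then converges locally uniformly, and so does their composition. Since $\sup_\Omega\|g-\Phi\|<\epsilon$, any network far enough along the sequence serves as $H_\psi$.
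\end{proof}

\section{Stability Analysis}\label{sec:stab}

Theorem~6.1 of \cite{AA} does not restrict the step size. The design assumptions in \cite[Section~3.4]{AA}, however, ask for a bounded Hessian and for
\begin{equation}\label{eq:step}
\Delta t\,\sqrt{L_qL_p+L_{qp}L_{pq}}<2,
\end{equation}
where the four constants are the Lipschitz constants of $\nabla_qH_\psi$ and $\nabla_pH_\psi$ in $q$ and in $p$. Each is at most $\sup\|\nabla^2H_\psi\|$. To meet this extra condition, we use small kicks and drifts and replace the staircase by a slow rotation.

\begin{proposition}[A Periodic Leapfrog Orbit]\label{prop:orbit}
Let $N\ge3$, $\omega=2\sin(\pi/N)$ and $\theta_k=1+2\pi k/N$. In the $(q_1,p_1)$-plane, put
\[
u_{3k}=\bigl(\sin\theta_k,\;\cos(\pi/N)\cos\theta_k\bigr),\qquad
u_{3k\pm1}=\bigl(\sin\theta_k,\;\cos(\theta_k\pm\pi/N)\bigr).
\]
If $\Delta t\,H(z)=\frac\omega2\|z\|^2$, then the $j$th update sends $u_{j-1}$ to $u_j$, and $u_{3N}=u_0$. For $0\le k<N$, the numbers $\sin\theta_k$ are distinct, as are the numbers $\cos(\theta_k+\pi/N)$. The points $u_0,\dots,u_{3N-1}$ are distinct.
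\end{proposition}

\begin{proof}
The updates follow from the identities
\[
\cos(\theta_k\pm\pi/N)=\cos(\pi/N)\cos\theta_k\mp\tfrac\omega2\sin\theta_k,\qquad
\sin\theta_{k+1}-\sin\theta_k=\omega\cos(\theta_k+\pi/N).
\]
A repetition in either list, or a zero of $\sin\theta_k$, would make $\pi$ rational. The last assertion follows because the numbers $\sin\theta_k$ are distinct and nonzero.
\end{proof}

\begin{theorem}[Approximation with Small Steps]\label{thm:stab}
Let $0<\eta<1$. Theorem~\ref{thm:main} also holds with a $\tanh$ network $H_\psi$ that has two hidden layers and satisfies
\[
\Delta t\,\sup_{\R^{2d}}\|\nabla^2H_\psi\|\le\eta .
\]
In particular, \eqref{eq:step} holds and $\Phi_T$ is a diffeomorphism of $\R^{2d}$.
\end{theorem}

\begin{proof}
Fix $\alpha>0$, to be chosen in terms of $\eta$ and $d$. Call a kick or drift \emph{small} if its potential has Hessian of norm at most $\alpha$ everywhere. Define $\cW_\alpha$ like $\cW$, using only small factors.

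\medskip
\textbf{Step 1: Small Factors Suffice.}\\
Let $Y$ and $Y+fe$ be neighbors in the chain from the proof of Theorem~\ref{thm:main}, with $Y\in\cW_\alpha$. As before, assume that $e$ is the $p_1$ direction. Put $Y_\tau=Y+\tau fe$ for $0\le\tau\le1$. The construction of the chain gives
\[
|f(z)-f(w)|\le\tfrac c2\|z-w\|\le\|Y_\tau(z)-Y_\tau(w)\|\qquad(z,w\in\Omega).
\]
Therefore McShane's formula \cite{McShane},
\[
F(\tau,x)=\min_{w\in\Omega}\bigl(f(w)+\|x-Y_\tau(w)\|\bigr),
\]
defines a continuous function that is $1$-Lipschitz in $x$ and satisfies $F(\tau,Y_\tau(z))=f(z)$.

Let $B$ be a closed ball containing all points within distance $1$ of the sets $Y_\tau(\Omega)$, and let $0<\gamma<\frac14$. Choose a smooth, compactly supported $U(\tau,x)$ with $|\partial_{q_1}U-F|\le\gamma$ on $[0,1]\times B$. Then fix $\delta>0$ with $\delta\sup\|\nabla_qU\|\le\gamma$. For $0\le k<M$, let $\Gamma_k$ be the map \eqref{eq:key} built from $U(k/M,\cdot)/M$. Its middle factor is small when $M$ is large. Its outer factors are powers of the drifts $S_{\delta^{\pm1/\ell}}$, which are small when $\ell$ is large.

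Fix $z\in\Omega$, and put $x_0=Y(z)$, $x_{k+1}=\Gamma_k(x_k)$ and $y_k=Y_{k/M}(z)$. We have exactly $y_{k+1}=y_k+F(k/M,y_k)e/M$. So, as long as $r_k=\|x_k-y_k\|\le1$,
\[
r_{k+1}\le(1+1/M)\,r_k+2\gamma/M .
\]
By induction, $r_k\le2\gamma\bigl((1+1/M)^k-1\bigr)<4\gamma<1$ for all $k\le M$. Since $\gamma$ is arbitrary, $Y+fe\in\cW_\alpha$. It follows that $\Phi\in\cW_\alpha$.

\medskip
\textbf{Step 2: Storing the Word along a Slow Orbit.}\\
Fix a smooth $\chi$ with $\chi(w)=1$ for $\|w\|\le1$ and $\chi(w)=0$ for $\|w\|\ge2$, and put $\chi_r(w)=\chi(w/r)$. There is $C=C(\chi)$ such that, for smooth $Q$ and $\beta>0$,
\begin{equation}\label{eq:cut}
\sup\|\nabla^2Q\|\le\beta\quad\Longrightarrow\quad
\sup\|\nabla^2(\chi_rQ)\|\le C\beta\quad\text{for all large }r.
\end{equation}
Indeed, for large $r$, Taylor's formula gives $\|\nabla Q\|\le3\beta r$ and $|Q|\le3\beta r^2$ on $\|w\|\le2r$, and the product rule gives \eqref{eq:cut}.

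Choose a word $g=g_{3N}\circ\dots\circ g_1$ in the leapfrog pattern, with small factors and $\sup_\Omega\|g-\Phi\|<\epsilon$. Take $N$ so large that $\omega\le\alpha$. Let $A_j$ be the potential of $g_j$, and set $\lambda_j=-2$ for a kick and $\lambda_j=1$ for a drift. Put $c_j=u_j-u_0$. Choose $\rho>0$ such that $c_0,\dots,c_{3N-1}$ are more than $4\rho$ apart. Define
\[
Q_j(w)=\lambda_jA_j(w)-\tfrac\omega2\|w\|^2,\qquad
G(z)=\tfrac\omega2\|z+Ru_0\|^2+\sum_{j=1}^{3N}(\chi_{\rho R}\,Q_j)(z-Rc_{j-1}).
\]
The terms of the sum have disjoint supports. For $\|w\|<\rho R$ we get
\[
\nabla G(Rc_{j-1}+w)=\omega Ru_{j-1}+\lambda_j\nabla A_j(w).
\]
By Proposition~\ref{prop:orbit}, the $j$th update for $H=G/\Delta t$ sends $Rc_{j-1}+w$ to $Rc_j+g_j(w)$. So for large $R$ the leapfrog map equals $g$ on $\Omega$, and \eqref{eq:cut} gives $\|\nabla^2G\|\le(1+3C)\alpha$.

Apply \eqref{eq:cut} once more to make $G$ compactly supported without changing it near the states visited from $\Omega$. We choose $\alpha$ with $C(1+3C)\alpha\le\eta/2$, so that now $\|\nabla^2G\|\le\eta/2$ everywhere.

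\medskip
\textbf{Step 3: A Network with a Global Hessian Bound.}\\
Let $P_a(z)=a\tanh(z/a)$, coordinatewise. As $a\to\infty$, $P_a\to\id$ in $C^2$ on compact sets, and the supports of $G\circ P_a$ eventually lie in a fixed compact set. Hence $G\circ P_a\to G$ in $C^2$, uniformly on $\R^{2d}$.

For fixed $a$, the map $P_a$ has bounded first and second derivatives and takes values in a cube. Apply (D) on that cube. We obtain shallow $\tanh$ networks $\nu$ with $\nu\circ P_a$ arbitrarily close to $G\circ P_a$ in $C^2$, uniformly on $\R^{2d}$. With both approximations close enough, $H_\psi=(\nu\circ P_a)/\Delta t$ has the required accuracy and Hessian bound.

The left side of \eqref{eq:step} is then at most $\sqrt2\,\eta$. Each update is the identity plus a smooth contraction, and so is a diffeomorphism.
\end{proof}

\section{Separable Hamiltonians}\label{sec:sep}

The same clock gives exactly symplectic approximants when the target is Hamiltonian. Step 1 below follows the ridge splitting used in \cite{Tapley}, and its conclusion is known \cite{Turaev,BT}. Step 2 reduces the many potentials to one Hamiltonian.

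\begin{theorem}[Symplectic Approximation of Hamiltonian Maps]\label{thm:sep}
Let $\Phi$ be the time-one map of $\dot q=\nabla_pF$, $\dot p=-\nabla_qF$, where $F(t,q,p)$ is smooth and compactly supported. Then Theorem~\ref{thm:main} holds with $H_\psi=K_\psi(p)+V_\psi(q)$. In particular, $\Phi_T$ is a symplectic diffeomorphism of $\R^{2d}$.
\end{theorem}

\begin{proof}
By a \emph{shear} we mean a kick whose potential depends only on $q$, or a drift whose potential depends only on $p$.

\medskip
\textbf{Step 1: Approximation by Shears.}\\
Extend $F$ periodically in $z$ from a cube whose interior contains $\Omega$ and the spatial support of $F$. Trajectories starting in $\Omega$ are unchanged. The Fourier series in $z$ converges uniformly in $(t,z)$, together with its derivatives. By Gr\"onwall's inequality, we may therefore replace $F$ by a partial sum $\sum_if_i(t,a_i\cdot q+b_i\cdot p)$. Composing the maps
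\begin{equation}\label{eq:ridge}
(q,p)\mapsto(q,p)+\tau f_i'(t,a_i\cdot q+b_i\cdot p)\,(b_i,-a_i)
\end{equation}
over $i$ gives an Euler step of length $\tau$, up to a uniform error $O(\tau^2)$. Here the prime is the derivative in the second argument. Composing further over $t=0,\tau,\dots,1-\tau$ thus approximates the time-one map as $\tau\to0$.

If $a_i=0$, the map \eqref{eq:ridge} is a shear. Otherwise, choose a symmetric matrix $S$ with $Sa_i=b_i$, and let $\Sigma(q,p)=(q+Sp,p)$. Then \eqref{eq:ridge} is the product of three shears $\Sigma^{-1}\circ\kappa\circ\Sigma$, where $\kappa$ is the kick with potential $-\tau f_i(t,a_i\cdot q)$.

\medskip
\textbf{Step 2: One Separable Hamiltonian.}\\
A shear is the square of the shear with half its potential. So, for all large $N$, a word of shears can be written in the leapfrog pattern with $g_1=g_{3N}=\id$ and $g_{3k}=g_{3k+1}$ for $0<k<N$. Repeat Step 3 of Theorem~\ref{thm:main} with $c_j=u_j-u_0$.

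The points $u_{3k-1},u_{3k},u_{3k+1}$ have the same $q$-component and are equally spaced. Hence the translated kicks come in equal pairs: $\tilde g_{3k}=\tilde g_{3k+1}$ and $\tilde g_{3N}=\tilde g_1$. By Proposition~\ref{prop:orbit}, for large $R$ the sets $E_j$ belonging to different pairs have disjoint $q$-projections. Likewise, those belonging to different drifts have disjoint $p$-projections.

The rescaled kick potentials therefore patch to one smooth $V(q)$, and the rescaled drift potentials to one smooth $K(p)$. Apply (D) to $V$ and $K$ separately.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

The universal approximation theorem for SGNs rests on the rescaling identity \eqref{eq:key} and on the freedom to prescribe a Hamiltonian independently on disjoint sets. It holds for the updates as they are defined in \cite{AA}, even under the step-size condition. It cannot be combined with exact symplecticity. In particular, a likelihood computed from \eqref{eq:lf} with a nonseparable Hamiltonian must in general include a Jacobian term.

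Our arguments are qualitative. They give no bounds on the width, the weights or the number of steps, and we make no claim about the rates stated in \cite[Theorem~6.2]{AA}. Finding such bounds for smoother targets is a natural next problem.

\begin{thebibliography}{99}
\bibitem{AA} A.~Aich and A.~B. Aich. Symplectic Generative Networks (SGNs): A Hamiltonian framework for invertible deep generative modeling. arXiv:2505.22527, 2025.
\bibitem{BGH} P.~Berger, N.~Gourmelon and M.~Helfter. Every diffeomorphism is a total renormalization of a close to identity map. arXiv:2210.09064, 2022.
\bibitem{BT} P.~Berger and D.~Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710, 2022.
\bibitem{CGS} G.~Carlier, A.~Galichon and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. arXiv:0810.4153, 2008.
\bibitem{deGosson} M.~de Gosson. On the energy minimizing problem in plasma dynamics. arXiv:2610.33040, 2026.
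\bibitem{Feng} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang and A.~Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.
\bibitem{Gromov} M.~Gromov. Pseudo holomorphic curves in symplectic manifolds. \emph{Invent. Math.} 82:307--347, 1985.
\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner. \emph{Geometric Numerical Integration}. Second edition, Springer, 2006.
\bibitem{Jin} P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang and G.~E. Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks} 132:166--179, 2020.
\bibitem{Lyu} J.~Lyu, Z.~Chen, C.~Feng, W.~Cun, S.~Zhu, Y.~Geng, Z.~Xu and Y.~Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.
\bibitem{McShane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40:837--842, 1934.
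\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8:143--195, 1999.
\bibitem{RT} D.~Ruelle and F.~Takens. On the nature of turbulence. \emph{Comm. Math. Phys.} 20:167--192, 1971.
\bibitem{Tapley} B.~K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.
\bibitem{Teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. \emph{NeurIPS}, 2020.
\bibitem{Turaev} D.~Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity} 16:123--135, 2003.
\bibitem{Zakwan} M.~Zakwan, M.~d'Angelo and G.~Ferrari-Trecate. Universal approximation property of Hamiltonian deep neural networks. arXiv:2303.12147, 2023.
\bibitem{Zhu} A.~Zhu, P.~Jin and Y.~Tang. Approximation capabilities of measure-preserving neural networks. arXiv:2106.10911, 2021.
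\end{thebibliography}

\end{document}
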